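\documentclass[11pt]{article}
\usepackage[a4paper, margin=2.2cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm,stmaryrd,hyperref}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ov}[1]{\overline{#1}}

\begin{document}

\title{On the optimal convex cost functions\\ in the property $(\tau)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study how far a convex cost in Maurey's property $(\tau)$ can be increased. Suppose that a probability measure on $\R^n$ admits at least one convex cost vanishing only at the origin. We prove that it has a largest convex cost if and only if it is Gaussian; otherwise not even countably many costs dominate all the others. We then compute the pointwise supremum of all convex costs for both exponential distributions. For the one-sided distribution its graph is the curve $(s+\sinh s,\cosh s-1)$. For the symmetric one it is exactly the Cram\'er transform bound of Lata{\l}a and Wojtaszczyk, although this bound does not itself satisfy $(\tau)$. For densities proportional to $e^{-|x|^p}$, $p\geq1$, the supremum equals this bound if and only if $p\leq2$. As a consequence we find the exact dimension-free concentration exponents of product exponential measures for enlargements by $aB_\infty^n+rB_1^n$.
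\end{abstract}

\textbf{Keywords} property $(\tau)$, infimum convolution inequalities, optimal cost function, characterization of Gaussian measures, concentration of measure

\section{Introduction}

The property $(\tau)$ of B. Maurey \cite{Mau} ties a probability measure $\mu$ to a cost function $W$, and a larger cost gives stronger concentration. R. Lata{\l}a and J.O. Wojtaszczyk \cite{LW} asked how large $W$ can be. By testing linear functions they found that a convex cost cannot exceed $\Lambda^*_{\ov\mu}$, the Cram\'er transform of the symmetrization of $\mu$. In the normalization of M. Ma{\l}ogrosz \cite{Mal}, $\mu$ satisfies $\mathrm{IC}(\beta)$ if $(\tau)$ holds with the cost $\Lambda^*_{\ov\mu}(\cdot/\beta)$. It is shown in \cite{Mal} that one can take $\beta=1$ for Gaussian measures, $\beta=2$ for both exponential distributions and $\beta=9.62$ for symmetric log-concave products. It is also shown there, by numerical integration, that the exponential distributions fail $\mathrm{IC}(1)$, which is interpreted as saying that linear functions are not extremal for them. This raises two questions. If $\Lambda^*_{\ov\mu}$ is not the optimal cost, what is? And by how much can the bound $W\leq\Lambda^*_{\ov\mu}$ be lowered?

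Our answer to the first question is that there is no optimal cost. Among measures that admit a convex cost vanishing only at the origin, only the Gaussian ones have a largest convex cost. For the others no countable list of convex costs dominates all the rest (Theorem \ref{t:gauss}). In particular the inequalities of \cite{Mal} for non-Gaussian measures cannot be improved to best possible ones, whatever convex function replaces the Cram\'er transform.

The limit of all improvements is therefore described by the pointwise supremum $E_\mu$ of all convex costs. For a class of symmetric product measures, which includes the symmetric exponential distribution, we prove that $E_\mu=\Lambda^*_{\ov\mu}$ (Theorem \ref{t:lin}). So the bound cannot be lowered at any point, and every linear function with finite exponential moment is extremal after all, for a cost of its own. This fails for the densities proportional to $e^{-|x|^p}$ with $p>2$. It also fails for the one-sided exponential distribution, for which we compute $E_\mu$ (Theorem \ref{t:exp}). These results give two level concentration inequalities with exact exponents (Theorem \ref{t:conc}). Finally we exhibit a symmetric measure with log-concave tails which has no largest convex cost even up to a dilation (Theorem \ref{t:ex}). All the results concern the shape of the cost; we do not lower the values of $\beta$ quoted above.

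The closest earlier result is due to F. Augeri \cite[Section 3]{Aug}. She proved that only Gaussian measures satisfy the transport-entropy inequality with the particular cost $\Lambda_\mu^*(x-y)$, for which exponential tilts of $\mu$ are known in advance to give equality. The implication $2\Rightarrow1$ in Theorem \ref{t:gauss} is the counterpart of this for $(\tau)$. In the other implications neither the cost nor any case of equality is given, and the main work is to produce one. Augeri also found an inequality for the exponential measure which is saturated by tilts, but its cost is not a function of $x-y$. M. Talagrand \cite{Tal2} gave a one-parameter family of transport costs for the symmetric exponential measure. N. Gozlan \cite{Goz2} characterized, up to constants, transport-entropy inequalities on the line for convex costs that are quadratic or zero near the origin.

\subsection{Notation}
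All measures are Borel probability measures, and Gaussian measures may be degenerate. We write
\begin{itemize}
\item $x\wedge y=\min\{x,y\}$, $x_+=\max\{x,0\}$, and $|A|$ for the Lebesgue measure of $A\subset\R$;
\item $B_p^n$ for the unit ball of $\ell_p^n$, and $\mu^n$ for the product power of $\mu$;
\item $\ov\mu$ for the law of $X-X'$, where $X,X'$ are independent with law $\mu$, and $\mu_\theta$ for the law of $\langle X,\theta\rangle$;
\item $M_\mu(t)=\int e^{\langle t,x\rangle}d\mu(x)$ and $\Lambda_\mu=\ln M_\mu$, so that $\Lambda_{\ov\mu}(t)=\Lambda_\mu(t)+\Lambda_\mu(-t)$;
\item $f^*(x)=\sup_y\{\langle x,y\rangle-f(y)\}$ and $(W\boxempty f)(x)=\inf_y\{W(x-y)+f(y)\}$;
\item $H(\rho|\mu)$ for the relative entropy, and $Q_\rho(u)=\inf\{x:\rho(-\infty,x]\geq u\}$, $0<u<1$, for the quantile function;
\item $\nu_+$ for the measure with density $e^{-x}$ on $(0,\infty)$, and $\nu=\ov{\nu_+}$ for the one with density $\frac12e^{-|x|}$;
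\item $R_{t,a}(x)=t(|x|-a)_+$ for $x\in\R$, $t>0$, $a\geq0$.
\end{itemize}

\section{Preliminaries}

\subsection{Admissible costs}

\begin{defi}[Admissible cost, envelope]
A cost is a convex, lower semicontinuous function $W\colon\R^n\to[0,\infty]$ with $W(0)=0$. It is admissible for $\mu$ if $(\mu,W)$ has property $(\tau)$, that is,
\begin{align}\label{tau}
\int e^{W\boxempty f}d\mu\int e^{-f}d\mu\leq1
\end{align}
for all bounded Borel $f$. The envelope $E_\mu$ is the pointwise supremum of all admissible costs.
\end{defi}

The envelope is a cost, and any cost below an admissible one is admissible. By a \emph{$W$-pair} we mean a pair $(h,f)$ of bounded continuous functions with $h(x)-f(y)\leq W(x-y)$ for all $x,y$. We will need the following standard facts.

\begin{prop}\label{p:basic}\
\begin{enumerate}
\item If $W_i$ is admissible for $\mu_i$, then $\sum_iW_i(x_i)$ is admissible for $\mu_1\otimes\dots\otimes\mu_n$.
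\item An $L$-Lipschitz cost $W$ is admissible if and only if $\int e^hd\mu\int e^{-f}d\mu\leq1$ for all $W$-pairs of $L$-Lipschitz functions.
\item For a unit vector $\theta$, a Lipschitz cost $w$ on $\R$ is admissible for $\mu_\theta$ if and only if $w(\langle\cdot,\theta\rangle)$ is admissible for $\mu$.
\item Let $\mu$ be a measure on $\R$ with $M_\mu$ finite near $0$. An even Lipschitz cost $W$ is admissible if and only if for all measures $\rho_1,\rho_2$
\begin{align}\label{transport}
\int_0^1W(Q_{\rho_1}-Q_{\rho_2})\,du\leq H(\rho_1|\mu)+H(\rho_2|\mu).
\end{align}
In particular, within the class of even Lipschitz costs, admissibility is preserved by convex combinations and by pointwise limits.
\end{enumerate}
\end{prop}

\begin{proof}
Part 1 is \cite[Lemma 1]{Mau}. Given a bounded $f_0$, put $h=W\boxempty f_0$ and $f(y)=\sup_x\{h(x)-W(x-y)\}$. This is a $W$-pair of $L$-Lipschitz functions with $f\leq f_0$, which gives Part 2. If $W$ depends only on $\langle x,\theta\rangle$, then so do $h$ and $f$, which gives Part 3. Part 4 combines the dual form of $(\tau)$ from \cite[Proposition 8.2]{GL} with the optimality of the monotone coupling for convex costs (see \cite[Theorem 2.6]{Goz2}). The statement on limits follows from Fatou's lemma.
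\end{proof}

\subsection{Test functions}

The next lemma is a slight extension of the test used in \cite[Remark 2.12]{LW}.

\begin{lem}\label{l:test}
Let $W$ be admissible for $\mu$ and let $W(x)\geq\langle t,x\rangle-b$ for all $x$. Then for every nondecreasing $1$-Lipschitz $\chi\colon\R\to\R$
\begin{align}\label{test}
\int e^{\chi(\langle t,x\rangle-b)}d\mu(x)\int e^{-\chi(\langle t,x\rangle)}d\mu(x)\leq1,
\end{align}
and the same holds with $-t$ in place of $t$. In particular $b\geq\Lambda_{\ov\mu}(t)$, and $E_\mu\leq\Lambda^*_{\ov\mu}$.
\end{lem}

\begin{proof}
We have $\chi(\langle t,x\rangle-b)-\chi(\langle t,y\rangle)\leq(\langle t,x-y\rangle-b)_+\leq W(x-y)$. This proves \eqref{test} for bounded $\chi$, and the general case follows by truncation and Fatou's lemma. Replacing $\chi(s)$ by $-\chi(-s-b)$ changes $t$ to $-t$. For the last claims take $\chi(s)=s$ and recall that a cost is the supremum of its affine minorants.
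\end{proof}

\section{Results}

\subsection{Existence of a largest cost}

\begin{theo}\label{t:gauss}
Let $\mu$ be a measure on $\R^n$ which has an admissible cost vanishing only at the origin. The following are equivalent.
\begin{enumerate}
\item $\mu$ is Gaussian.
\item $\mu$ satisfies $\mathrm{IC}(1)$.
\item There is a largest admissible cost, that is, $E_\mu$ is admissible.
\item The maximum of any two even admissible costs is admissible.
\item There are admissible costs $W_1,W_2,\dots$ such that every even admissible cost lies below one of them.
\end{enumerate}
\end{theo}

\begin{rem}
The assumption holds for every absolutely continuous measure satisfying a Poincar\'e inequality, by \cite{BGL} and \cite[Proposition 8.3]{GL}. So it holds for every log-concave density \cite{Bob}. It cannot be omitted: by Lemma \ref{l:test}, the only admissible cost for the Cauchy distribution is $0$.
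\end{rem}

The proof reduces to measures on $\R$ which satisfy the condition
\begin{align}\label{N}
\text{for every $a>0$ there is $t>0$ such that $R_{t,a}$ is admissible.}
\end{align}
We will use two lemmas. The first says that quantile functions of Lipschitz perturbations of such a measure cannot move quickly.

\begin{lem}\label{l:quant}
Assume \eqref{N}. There is $t_0>0$ with $\int e^{2t_0|x|}d\mu<\infty$ and with the following property. For every $\ell>0$ there is $\delta\in(0,1/2)$ such that, whenever $\rho=e^h\mu$ is a probability measure and $h$ is $2t_0$-Lipschitz,
\begin{align*}
|v-u|\leq\delta\,(u\wedge(1-u))\quad\Longrightarrow\quad|Q_\rho(v)-Q_\rho(u)|\leq\ell.
\end{align*}
In particular $Q_\rho$ is continuous.
\end{lem}

\begin{proof}
By \eqref{N} some admissible $W$ is at least $\kappa>0$ on $[\ell,\infty)$. For $f=\kappa\mathbb{I}_{(x,\infty)}$ we have $W\boxempty f\geq\kappa\mathbb{I}_{[x+\ell,\infty)}$, as in \cite[Proposition 2.4]{LW}. With $p=\mu(x,\infty)$ and $q=\mu[x+\ell,\infty)$, inequality \eqref{tau} gives $q(1-p)\leq e^{-\kappa}p(1-q)$. Since $p-q=p(1-q)-q(1-p)$, we get
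\begin{align}\label{mass}
\mu(x,x+\ell)\geq c_\ell\,\mu(x,\infty)\,\mu(-\infty,x+\ell),\qquad c_\ell=1-e^{-\kappa}.
\end{align}
Let $m$ be a median of $\mu$. For $x\geq m$, \eqref{mass} yields $\mu(x+1,\infty)\leq(1-c_1/2)\mu(x,\infty)$. Choose $t_0$ with $e^{2t_0}(1-c_1/2)<1$. Summing a geometric series, we obtain
\begin{align*}
\int_{(x,\infty)}e^{2t_0(y-x)}d\mu(y)\leq C\mu(x,\infty)\qquad(x\geq m).
\end{align*}
The left tail satisfies the symmetric bound, so $\int e^{2t_0|x|}d\mu<\infty$.

We claim that for some $c\in(0,1)$, independent of $h$ and $x$,
\begin{align}\label{mass2}
\rho(x,x+\ell)\geq c\,\big(\rho(x,\infty)\wedge\rho(-\infty,x+\ell)\big).
\end{align}
If $x\geq m$, then $\rho(x,\infty)\leq Ce^{h(x)}\mu(x,\infty)$, while $\rho(x,x+\ell)\geq\frac12c_\ell e^{h(x)-2t_0\ell}\mu(x,\infty)$. The case $x+\ell\leq m$ is symmetric. If $x<m<x+\ell$, then $\rho(x,x+\ell)\geq\frac14c_\ell e^{h(m)-2t_0\ell}$, and $e^{h(m)}\int e^{2t_0|y-m|}d\mu(y)\geq1$. This proves \eqref{mass2}.

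If $u<v$ and $Q_\rho(v)-Q_\rho(u)>\ell$, then \eqref{mass2} with $x=Q_\rho(u)$ gives $v-u\geq c\,(u\wedge(1-v))$. Hence $\delta=c/3$ has the required property.
\end{proof}

For $\mu$ satisfying \eqref{N} and $t>0$, let $a(t)\in[0,\infty]$ be the infimum of those $a$ for which $R_{t,a}$ is admissible. The function $a(\cdot)$ is nondecreasing and $a(0+)=0$. Decreasing $t_0$, we may assume that $a(t_0)<\infty$. For $0<t<t_0$ put $R_t=R_{t,a(t)}$. This cost is admissible by Part 4 of Proposition \ref{p:basic}.

\begin{lem}\label{l:main}
Assume \eqref{N}. If $W=\sup_{s\in S}R_s$ is admissible for some uncountable $S\subset(0,t_0)$, then $\mu$ is Gaussian.
\end{lem}

\begin{proof}
We may assume that $\mu$ is not a point mass. Put $\psi(t)=ta(t)$, so that $R_t(x)=(t|x|-\psi(t))_+$. By Lemma \ref{l:test}, $\psi(t)\geq\Lambda_{\ov\mu}(t)>0$. The function $\psi$ is convex, because convex combinations of admissible costs are admissible and $(t|x|-b)_+$ is convex in $(t,b)$.

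All but countably many $t\in S$ are points of differentiability of $\psi$ and are limits of points of $S$ from both sides. Fix such a $t$, and write $a=a(t)$ and $d=\psi'(t)$. Choosing $s<t$ with $a(s)<a$, we see that
\begin{align*}
d\geq\frac{ta-sa(s)}{t-s}>a.
\end{align*}
We will show that the probability measures proportional to $e^{tx}\mu$ and $e^{-tx}\mu$ differ by a translation by $d$.

\textbf{Step 1.} (The gap between $W$ and $R_t$.)
The function $G=W-R_t$ is even, continuous and nonnegative, and it is convex on $[a,\infty)$. Convexity of $\psi$ gives $G(d)=0$. For $x\geq a$ and $s\in S$,
\begin{align*}
G(x)\geq(s-t)x-\psi(s)+\psi(t)=(s-t)(x-d)+o(|s-t|)\qquad(s\to t).
\end{align*}
So $G>0$ on $[a,\infty)\setminus\{d\}$, and by convexity $G$ grows at least linearly. Hence for every $\ell\in(0,(d-a)/3)$ there are $C,\gamma>0$ such that
\begin{align}\label{gap}
R_t(x)\leq C\big(G(x)+\mathbb{I}_{\{||x|-d|\leq\ell\}}\big)\ \text{ for all }x,\qquad G(x)\geq\gamma\ \text{ if }\ \ell\leq\big||x|-d\big|\leq3\ell.
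\end{align}

\textbf{Step 2.} (Almost extremal pairs.)
For $s>t$ we have $\psi(s)\geq ta+(s-t)d>sa$. Thus for $\eta\in(0,1)$ the cost $(1+\eta)R_t=R_{(1+\eta)t,a}$ is not admissible. Take a pair which violates Part 2 of Proposition \ref{p:basic} and normalize it by adding constants. We obtain bounded $(1+\eta)t$-Lipschitz functions $h_\eta,f_\eta$ with
\begin{align*}
\int e^{h_\eta}d\mu=\int e^{-f_\eta}d\mu=1,\qquad h_\eta(x)-f_\eta(y)<(1+\eta)R_t(x-y).
\end{align*}
Let $X_\eta,Y_\eta$ be the quantile functions of $e^{h_\eta}\mu$ and $e^{-f_\eta}\mu$, and let $D_\eta=X_\eta-Y_\eta$. This function is continuous and integrable on $(0,1)$. By \eqref{transport},
\begin{align}\label{chain}
\int_0^1W(D_\eta)\leq\int h_\eta e^{h_\eta}d\mu-\int f_\eta e^{-f_\eta}d\mu=\int_0^1\big(h_\eta(X_\eta)-f_\eta(Y_\eta)\big)<(1+\eta)\int_0^1R_t(D_\eta).
\end{align}

\textbf{Step 3.} ($|D_\eta|\to d$ locally uniformly in $(0,1)$ as $\eta\to0$.)
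Fix $\ell$ as in Step 1, and put $Z=||D_\eta|-d|$ and $A=\{Z\leq\ell\}$. By \eqref{chain}, $\int G(D_\eta)<\eta\int R_t(D_\eta)$. Together with \eqref{gap} this gives, for $\eta\leq1/(2C)$,
\begin{align}\label{small}
\int_0^1G(D_\eta)<2C\eta|A|.
\end{align}
In particular $|A|>0$. Let $\delta$ correspond to $\ell/2$ in Lemma \ref{l:quant}. If $Z(u)=2\ell$, then $\ell\leq Z\leq3\ell$ on an interval of length $2\delta(u\wedge(1-u))$. By \eqref{gap} and \eqref{small} this forces $u\wedge(1-u)<K\eta|A|$, where $K=C/(\gamma\delta)$ does not depend on $\eta$.

So the continuous function $Z$ omits the value $2\ell$ on the interval $[K\eta|A|,1-K\eta|A|]$. If $2K\eta<1$, the complement of this interval has measure less than $|A|$, so the interval meets $A$. Therefore $Z<2\ell$ on the whole interval, which contains $[K\eta,1-K\eta]$. As $\ell$ can be arbitrarily small, the claim follows.

\textbf{Step 4.} (Passage to the limit.)
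Replacing $(h_\eta,f_\eta)$ by $(-f_\eta,-h_\eta)$ preserves the properties in Step 2 and changes the sign of $D_\eta$. So we may assume that $D_\eta(1/2)\geq0$, and then $D_\eta\to d$ on $(0,1)$ by continuity.

The normalization and the finiteness of $\int e^{2t_0|x|}d\mu$ bound $h_\eta(0)$ and $f_\eta(0)$ uniformly in $\eta$. Along a subsequence, $h_\eta\to h$ and $f_\eta\to f$ locally uniformly, where $h,f$ are $t$-Lipschitz and
\begin{align}\label{pair}
h(x)-f(y)\leq R_t(x-y)\qquad(x,y\in\R).
\end{align}
Since $t<t_0$, dominated convergence applies to $e^{h_\eta}$, $h_\eta e^{h_\eta}$, $e^{-f_\eta}$ and $f_\eta e^{-f_\eta}$. Thus $e^h\mu$ and $e^{-f}\mu$ are probability measures. Their quantile functions $X,Y$ are continuous, so they are the pointwise limits of $X_\eta,Y_\eta$, and $X=Y+d$. The ranges of $X$ and $Y$ are intervals with the same closure, namely the support of $\mu$. Hence both ranges equal $\R$.

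Fatou's lemma in the first inequality of \eqref{chain} gives
\begin{align*}
R_t(d)=W(d)\leq\int_0^1\big(h(Y+d)-f(Y)\big).
\end{align*}
By \eqref{pair} and continuity, $h(y+d)-f(y)=R_t(d)$ for all $y\in\R$. Subtracting this from \eqref{pair} at the point $(y+d,y')$, we get $f(y)-f(y')\leq t(y-y')$ whenever $|y-y'|\leq d-a$. Exchanging $y$ and $y'$ shows that $f$, and hence also $h$, is affine with slope $t$.

\textbf{Step 5.} (Conclusion.)
Comparing the Laplace transforms of $X$ and $Y+d$, we obtain
\begin{align*}
\Lambda_\mu(s+t)-\Lambda_\mu(t)=sd+\Lambda_\mu(s-t)-\Lambda_\mu(-t)\qquad(s\in\R).
\end{align*}
As $\Lambda_\mu$ is finite on $[-t,t]$, it is finite everywhere, and $\Lambda_\mu''$ has period $2t$. This holds for uncountably many $t$, so for two incommensurable ones. Thus $\Lambda_\mu''$ is constant and $\mu$ is Gaussian.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gauss}]
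The implication $1\Rightarrow2$ is \cite[Theorem 1]{Mal}, a consequence of \cite[Theorem 2]{Mau}. Lemma \ref{l:test} gives $2\Rightarrow3$, and 3 clearly implies 4 and 5.

Assume 4 or 5 and fix a unit vector $\theta$. Let $V$ be an admissible cost vanishing only at $0$. For $a>0$ choose $t>0$ with $ta\leq\min_{|x|=a}V(x)$. By convexity $V(x)\geq R_{t,a}(|x|)\geq R_{t,a}(\langle x,\theta\rangle)$, so $\mu_\theta$ satisfies \eqref{N}. Let $R_t$, $0<t<t_0$, be the costs associated with $\mu_\theta$. By Part 3 of Proposition \ref{p:basic}, the even costs $R_t(\langle\cdot,\theta\rangle)$ are admissible for $\mu$.

Under 5, one $W_j$ dominates uncountably many of them, so the supremum of the corresponding $R_t$ is admissible for $\mu_\theta$. Under 4, all finite maxima of the $R_t$ are admissible for $\mu_\theta$. Since $\psi$ is continuous, $\sup_{t<t_0}R_t$ is a pointwise limit of such maxima, so it is admissible too. In both cases $\mu_\theta$ is Gaussian by Lemma \ref{l:main}. As $\theta$ was arbitrary, $\mu$ is Gaussian.
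\end{proof}

\subsection{The envelope and extremality of linear functions}

Although $E_\mu$ is in general not admissible, it can sometimes be computed exactly.

\begin{theo}\label{t:lin}\
\begin{enumerate}
\item Let $\mu=\mu_1\otimes\dots\otimes\mu_n$, where $\mu_i$ has density $e^{-\phi_i}$, the function $\phi_i\colon\R\to\R$ is even and convex, and $\phi_i'$ exists and is concave on $(0,\infty)$. Then for every $t\in\R^n$ with $M_\mu(t)<\infty$ the cost
\begin{align*}
W_t(x)=\sum_{i=1}^n\big(|t_ix_i|-2\Lambda_{\mu_i}(t_i)\big)_+
\end{align*}
is admissible, and $f=\langle t,\cdot\rangle$ gives equality in \eqref{tau}. Consequently $E_\mu=\Lambda^*_{\ov\mu}$. This applies to $\nu^n$, to the logistic distribution and to the densities proportional to $e^{-|x|^p}$ with $1\leq p\leq2$.
\item If $\mu$ has density proportional to $e^{-|x|^p}$ on $\R$ with $p>2$, then $E_\mu(x)<\Lambda^*_{\ov\mu}(x)$ for all $x\neq0$.
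\end{enumerate}
\end{theo}

\begin{theo}\label{t:exp}
The cost $R_{t,a}$ is admissible for $\nu_+$ if and only if $t\leq\tanh(a/2)$. Moreover
\begin{align*}
E_{\nu_+}(s+\sinh s)=\cosh s-1\qquad(s\in\R).
\end{align*}
\end{theo}

Both proofs rest on the following criterion. Its proof begins with the parametrization that Maurey \cite{Mau} used for $\nu_+$. We then estimate separately each interval on which the displacement exceeds $a$.

\begin{lem}\label{l:crit}
Let $\mu$ have a density $g$ which is continuous and positive on an open interval $I\subset\R$ and vanishes outside $I$. Let $t,a>0$ with $M_\mu(\pm t)<\infty$, and put
\begin{align*}
K_z(y)=\big(e^{t(y-z)}-1\big)g(y+a/2)+\big(e^{-t(y-z)}-1\big)g(y-a/2).
\end{align*}
Suppose that for every open interval $J$, bounded or not, with $J\pm a/2\subset I$ there is $z\in\R$ such that $\int_JK_z\leq0$. Then $R_{t,a}$ is admissible.
\end{lem}

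\begin{proof}
Let $(h,f)$ be an $R_{t,a}$-pair, and put $A=\int e^hd\mu$ and $B=\int e^{-f}d\mu$. The quantile functions $X,Y$ of $e^h\mu/A$ and $e^{-f}\mu/B$ are increasing $C^1$ bijections of $(0,1)$ onto $I$. They satisfy $e^{h(X)}g(X)X'=A$ and $e^{-f(Y)}g(Y)Y'=B$. Hence
\begin{align}\label{AB}
AB\leq e^{R_{t,a}(X-Y)}\,g(X)X'\,g(Y)Y'.
\end{align}
Let $\omega=\frac12(g(X)X'+g(Y)Y')$, so that $\int_0^1\omega=1$. On the set $\{|X-Y|\leq a\}$, \eqref{AB} gives $\sqrt{AB}\leq\omega$.

Let $(\alpha,\beta)$ be a component of the open set $\{X-Y>a\}$. If $\alpha>0$, then $X(\alpha)-Y(\alpha)=a$. If $\alpha=0$, then $X$ and $Y$ both tend to $\inf I$ at $\alpha$, which forces $\inf I=-\infty$. The same reasoning applies at $\beta$. Thus $X-a/2$ and $Y+a/2$ map $(\alpha,\beta)$ onto the same interval $J$, and $J\pm a/2\subset I$. Take the corresponding $z$. On $(\alpha,\beta)$, \eqref{AB} gives
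\begin{align*}
\sqrt{AB}\leq\tfrac12e^{t(X-a/2-z)}g(X)X'+\tfrac12e^{-t(Y+a/2-z)}g(Y)Y'.
\end{align*}
Integrating and changing variables, we get
\begin{align*}
(\beta-\alpha)\sqrt{AB}\leq\int_\alpha^\beta\omega+\frac12\int_JK_z\leq\int_\alpha^\beta\omega.
\end{align*}
Since \eqref{AB} is symmetric in $X$ and $Y$, the same bound holds on the components of $\{Y-X>a\}$. Adding up, we obtain $\sqrt{AB}\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lin}]
\textbf{Part 1.} First let $n=1$, $g=e^{-\phi}$, $t>0$ and $a=2\Lambda_\mu(t)/t$. We will show that
\begin{align}\label{half}
\int_z^vK_z\leq0\qquad\text{for }0\leq z<v\leq\infty.
\end{align}
This suffices for Lemma \ref{l:crit}. Indeed $K_{-z}(-y)=K_z(y)$, so for any $J$ one can take as $z$ the point of the closure of $J$ nearest to the origin.

Put $\Delta(y)=\phi(y+a/2)-\phi(y-a/2)$, which is nonnegative for $y\geq0$. We have
\begin{align*}
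\Delta'(y)=\begin{cases}\phi'(a/2+y)+\phi'(a/2-y),&0<y<a/2,\\ \phi'(y+a/2)-\phi'(y-a/2),&y>a/2.\end{cases}
\end{align*}
Both expressions are nonincreasing by concavity of $\phi'$, and the jump at $a/2$ is $-2\phi'(0+)\leq0$. So $\Delta$ is concave on $[0,\infty)$. Now write
\begin{align*}
K_z(y)=\big(1-e^{-t(y-z)}\big)\big(e^{t(y-z)-\Delta(y)}-1\big)g(y-a/2).
\end{align*}
The function $t(y-z)-\Delta(y)$ is convex on $[z,\infty)$ and nonpositive at $z$. So once $K_z$ becomes positive on $(z,\infty)$, it stays positive. It is therefore enough to prove \eqref{half} for $v=\infty$.

A change of variables gives
\begin{align*}
\int_z^\infty K_z=\int_{-a/2}^\infty k(s)g(z+s)\,ds,\qquad k(s)=\big(e^{t(s-a/2)}-1\big)_++e^{-t(s+a/2)}-1.
\end{align*}
For $z=0$ this integral vanishes, because $K_0$ is even and $\int_\R K_0=2(e^{-ta/2}M_\mu(t)-1)=0$. The function $k$ is negative on $(-a/2,a/2]$, convex on $[a/2,\infty)$ and tends to infinity. So it changes sign exactly once, from negative to positive, at some point $s_0$. By log-concavity, $g(z+s)/g(s)$ is nonincreasing in $s$. Hence
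\begin{align*}
\int_{-a/2}^\infty k(s)g(z+s)\,ds\leq\frac{g(z+s_0)}{g(s_0)}\int_{-a/2}^\infty k(s)g(s)\,ds=0,
\end{align*}
which proves \eqref{half}. Thus $R_{t,a}$ is admissible.

In dimension $n$, the cost $W_t$ is admissible by Part 1 of Proposition \ref{p:basic}. For $f=\langle t,\cdot\rangle$ we have $W_t\boxempty f=f-W_t^*(t)=f-\Lambda_{\ov\mu}(t)$, so \eqref{tau} is an equality. Finally $W_t(x)\geq\langle t,x\rangle-\Lambda_{\ov\mu}(t)$. Taking the supremum over $t$ gives $E_\mu\geq\Lambda^*_{\ov\mu}$, and Lemma \ref{l:test} gives the converse.

\textbf{Part 2.} Here $\Lambda_{\ov\mu}$ is finite, smooth, even, strictly convex and superlinear, so $\Lambda^*_{\ov\mu}$ and all admissible costs are finite. Suppose that $W_j(x_0)\to\Lambda^*_{\ov\mu}(x_0)$ for some admissible $W_j$ and some $x_0\neq0$. By symmetry we may take $x_0>0$. Let $t_jx-b_j$ be a supporting line of $W_j$ at $x_0$. By Lemma \ref{l:test}, $b_j\geq\Lambda_{\ov\mu}(t_j)$. So $t_j$ tends to the unique maximizer $t>0$ of $sx_0-\Lambda_{\ov\mu}(s)$, and $b_j\to\Lambda_{\ov\mu}(t)=:ta$, where $a>0$. By Fatou's lemma, \eqref{test} holds for this $t$ and $b=ta$.

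Take $\chi(s)=s\wedge tr$ with $r>0$, and write $M=M_\mu(t)=e^{ta/2}$. Then \eqref{test} implies
\begin{align}\label{ab}
(M^{-1}-\alpha_r)(M+\beta_r)\leq1,\qquad\alpha_r=\int_{r+a}^\infty e^{t(x-a)}d\mu,\qquad\beta_r=\int_r^\infty(e^{-tr}-e^{-tx})d\mu.
\end{align}
We have $\beta_r\geq(1-e^{-ta/2})e^{-tr}\mu(r+a/2,\infty)$. The substitution $x=y+a/2$ and convexity of $y^p$ give
\begin{align*}
\alpha_r\leq\mu(r+a/2,\infty)\,\sup_{y\geq r}\exp\big(ty-\tfrac12pay^{p-1}\big).
\end{align*}
Since $p>2$, we get $\alpha_r=o(\beta_r)$ as $r\to\infty$. This contradicts \eqref{ab}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exp}]
The condition $t\leq\tanh(a/2)$ means that $t<1$ and
\begin{align}\label{tanh}
e^{-a}\frac{t}{1-t}\leq\frac{t}{1+t}.
\end{align}
Assume this. In Lemma \ref{l:crit} take $I=(0,\infty)$ and let $z\geq a/2$ be the left end of $J$. For $s>0$,
\begin{align*}
K_z(z+s)=e^{a/2-z}\,e^{-s}(e^{ts}-1)(e^{-a}-e^{-ts}).
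\end{align*}
This function is first negative and then positive, and its integral over $(0,\infty)$ is nonpositive by \eqref{tanh}. So $\int_JK_z\leq0$, and $R_{t,a}$ is admissible.

Conversely, let $tx-ta$ or $-tx-ta$, where $t>0$, be an affine minorant of an admissible cost. Then $a\geq0$. Apply Lemma \ref{l:test} with $\chi(s)=(s-tr)_+$, $r>0$. It shows that $t<1$ and
\begin{align*}
\Big(1+e^{-r-a}\frac{t}{1-t}\Big)\Big(1-e^{-r}\frac{t}{1+t}\Big)\leq1.
\end{align*}
Letting $r\to\infty$ we obtain \eqref{tanh}. This proves the first claim, and it also shows that
\begin{align*}
E_{\nu_+}(x)=\sup_{a\geq0}\ (|x|-a)\tanh(a/2).
\end{align*}
The derivative in $a$ has the sign of $|x|-a-\sinh a$. So for $|x|=s+\sinh s$ the supremum equals $\sinh s\tanh(s/2)=\cosh s-1$.
\end{proof}

\begin{rem}
As $x\to0$ we have $E_{\nu_+}(x)\sim x^2/8$ and $\Lambda^*_{\ov{\nu_+}}(x)\sim x^2/4$. So for $\nu_+$ the bound of \cite{LW} is too large by a factor $2$ near the origin, while for $\nu$ it is exact at every point.
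\end{rem}

\subsection{Two level concentration with exact exponents}

Talagrand's two level inequality \cite{Tal1} enlarges a set by a Euclidean ball and an $\ell_1$ ball. When the Euclidean ball is replaced by a cube, the preceding results give the best exponent for every size of the cube.

\begin{theo}\label{t:conc}
Let $t,a>0$, and let $\mu$ be $\nu$ or $\nu_+$. Consider the statement that for all $n\geq1$, all $r\geq0$ and all closed $A\subset\R^n$
\begin{align}\label{conc}
\mu^n(A)\,\big(1-\mu^n(A+aB_\infty^n+rB_1^n)\big)\leq Ce^{-tr}.
\end{align}
It holds with $C=1$ in the following cases:
\begin{enumerate}
\item $\mu=\nu$, $t<1$ and $ta\geq-2\ln(1-t^2)$;
\item $\mu=\nu_+$ and $t\leq\tanh(a/2)$.
\end{enumerate}
In all other cases it fails for every finite $C$.
\end{theo}

\begin{proof}
Since $\Lambda_\nu(t)=-\ln(1-t^2)$ for $|t|<1$, Lemma \ref{l:test} and Theorems \ref{t:lin} and \ref{t:exp} show that the listed cases are exactly those in which $R_{t,a}$ is admissible. Observe that
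\begin{align*}
\Big\{x\in\R^n:\sum_iR_{t,a}(x_i)\leq tr\Big\}=aB_\infty^n+rB_1^n.
\end{align*}
If $R_{t,a}$ is admissible, apply \eqref{tau} for $\mu^n$ to $f=tr\,\mathbb{I}_{\R^n\setminus A}$. This gives \eqref{conc} with $C=1$.

For the converse we use a tensor power argument, in the spirit of \cite{Goz1}. Assume \eqref{conc} with some $C\geq1$. Let $(h,f)$ be an $R_{t,a}$-pair with $|h|,|f|\leq N$. For integers $j,k$ put $A_j=\{\sum_if(x_i)\leq j\}$ and $F_k=\{\sum_ih(x_i)>k\}$. If $k\geq j$, then $F_k$ is disjoint from $A_j+aB_\infty^n+\frac{k-j}{t}B_1^n$. So $\mu^n(A_j)\mu^n(F_k)\leq Ce^{j-k}$, and this bound is trivial for $k<j$. Therefore
\begin{align*}
\Big(\int e^hd\mu\int e^{-f}d\mu\Big)^n\leq\sum_{|j|,|k|\leq nN+1}e^{k+1}\mu^n(F_k)\,e^{1-j}\mu^n(A_j)\leq Ce^2(2nN+3)^2.
\end{align*}
Taking $n$-th roots and letting $n\to\infty$, we see that $R_{t,a}$ is admissible.
\end{proof}

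\begin{rem}
For both measures the best exponent in \eqref{conc} is $t\sim a/2$ as $a\to0$. The costs obtained for them in \cite{Mau}, \cite{LW} and \cite{Mal} are all at most $x^2/16$, so they dominate $R_{t,a}$ only if $t\leq a/4$.
\end{rem}

\subsection{A measure without a largest cost up to dilation}

If $\mu$ satisfies $\mathrm{IC}(\beta)$, then $E_\mu(\cdot/\beta)$ is admissible, so a largest cost exists at least up to a dilation. By \cite[Proposition 9]{Mal} this is the case for the image of $\nu$ under an odd nondecreasing map $T$ which is concave on $[0,\infty)$ and has finite $T'(0)$. The measure below corresponds to $T(x)=\sqrt{1-e^{-x}}$ for $x\geq0$. It shows that finiteness of $T'(0)$ cannot be dropped, even if the Cram\'er transform is replaced by the true envelope.

\begin{theo}\label{t:ex}
Let $\mu$ have density $|x|$ on $[-1,1]$. Then $E_\mu(x)\geq x^2/16$ for $|x|\leq4$, but $E_\mu(\cdot/\beta)$ is not admissible for any $\beta>0$.
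\end{theo}

\begin{proof}
Let $0<a\leq2$ and $t=a/4$, and let $(h,f)$ be an $R_{t,a}$-pair of $t$-Lipschitz functions. The function $k(x)=\min_{|y-x|\leq a/2}f(y)$ is $t$-Lipschitz. For $x\in[-1,1]$ let $h_1(x)$ and $f_1(x)$ be the minimum and the maximum of $k$ on $[x-a/2,x+a/2]\cap[-1,1]$. Since $h(x)\leq f(y)$ for $|x-y|\leq a$, we have $h\leq h_1\leq f_1\leq f$ on $[-1,1]$. Put $w=f_1-h_1$, so that $0\leq w\leq ta$.

Let $L$ be the length of the interval $k([-1,1])$. Each point of this interval belongs to $[h_1(x),f_1(x)]$ for a set of $x$ of measure at least $a/2$. So $\int_{-1}^1w\,dx\geq aL/2$. Among functions with values in $[0,ta]$ and a given integral, the integral against $|x|$ is smallest for $ta$ times the indicator of a centered interval. Hence
\begin{align*}
\int w\,d\mu\geq\frac{(aL/2)^2}{4ta}=\frac{L^2}{4}.
\end{align*}
Both $h_1$ and $f_1$ take values in an interval of length $L$, so Hoeffding's lemma gives
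\begin{align*}
\ln\int e^{h}d\mu+\ln\int e^{-f}d\mu\leq\int h_1\,d\mu-\int f_1\,d\mu+2\cdot\frac{L^2}{8}\leq0.
\end{align*}
Thus $R_{a/4,a}$ is admissible, and the choice $a=|x|/2$ gives $E_\mu(x)\geq x^2/16$.

If $E_\mu(\cdot/\beta)$ were admissible, it would be an admissible cost bounded below by a positive multiple of $x^2$ near $0$. By \cite[Corollary 3]{Mau}, $\mu$ would then satisfy a Poincar\'e inequality. But for
\begin{align*}
f_\varepsilon(x)=\operatorname{sgn}(x)\frac{\ln(1+|x|/\varepsilon)}{\ln(1+1/\varepsilon)}
\end{align*}
the variance tends to $1$ as $\varepsilon\to0$, while $\int(f_\varepsilon')^2d\mu\leq2/\ln(1+1/\varepsilon)\to0$.
\end{proof}

\end{document}
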